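# A Zero–One Law for Spring-Based Point Cloud Registration

Claude

*Autonomous unpublished manuscript*

## Abstract

Two point clouds with known correspondences can be registered by joining matched points with *virtual springs* and letting one cloud move as a damped rigid body. Under *Hooke's law*, almost every initial state leads to the optimal pose for generic clouds. We show that no positive success probability can be guaranteed for *any* other twice continuously differentiable, strictly attracting spring law. For each such law and each $\varepsilon>0$, we construct an open set of instances on which the body, released from a uniformly random orientation with bounded offset and velocities, settles with probability at least $1-\varepsilon$ nearly $180^\circ$ away from every optimal rotation. The number of points does not depend on $\varepsilon$. *Twelve* points suffice for all convex laws in this class and for the Cauchy, Geman–McClure and Welsch losses. Hence, for every data-independent initialization with a density, the worst-case success probability over generic clouds is one for Hooke's law and zero for all the others. The examples are adversarial, and their two clouds are far from congruent.

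## 1 Introduction

Given a model $\{x_i\}_{i=1}^N$ and a scene $\{y_i\}_{i=1}^N$ in $\mathbb R^3$, *point cloud registration* with loss $\varphi$ is the problem

$$\min_{R\in \mathrm{SO}(3),\,c\in\mathbb R^3}\ V(R,c)\doteq\sum_{i=1}^N\varphi\big(\|Rx_i+c-y_i\|\big).\tag{1}$$

For $\varphi(r)=r^2$ it has a closed-form solution [3]. Yang [1] interpreted this case as a rigid body pulled by Hookean springs through a viscous medium, proved convergence to the set of equilibria, and conjectured that every suboptimal equilibrium is unstable. Yang, Doran and Slotine [2, Theorem 11] proved the conjecture for generic clouds. For harder pose problems they proposed random kicks to escape local minima.

Simulation is most useful when no closed form exists, as with the robust losses used against outliers. Other force laws already appear in physics-based registration [4], and outliers are the future direction named in [1]. There is also a positive result. For $\varphi(r)=r$, Orozco Bohorquez, Khoo and Ying [5] proved that the rotational gradient flow succeeds from nearly every initial rotation, with high probability, when sufficiently many points and outliers are drawn uniformly from a sphere. One may therefore hope that laws close to Hooke's, or all convex laws, succeed on arbitrary data with some fixed probability. A few restarts would then solve (1).

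The closest negative results we know do not exclude this. Several minimizers can occur with point-to-line and point-to-plane correspondences [6]. In low-rank approximation, arbitrarily small changes of the Euclidean loss can create extra local minima [7]. In matrix recovery, a designed instance makes stochastic gradient descent fail in 12% of trials [8]. These works concern other objectives, and the existence of a spurious minimum does not make the optimal basin small.

**Contributions.** We consider every $C^2$ law with $\varphi'(0)=0$ and $\varphi'>0$ on $(0,\infty)$. Our first contribution is an explicit family of instances, for each such law except Hooke's, on which all but an arbitrarily small fraction of the initial orientations lead to an error arbitrarily close to $180^\circ$ (Theorem 2). The damping and the remaining initial data may vary over any prescribed compact range. The number of points depends only on the law, and is twelve for the usual smooth losses. Our second contribution is the resulting zero–one law for data-independent initialization (Corollary 6). A least-squares warm start and a fixed number of random kicks also fail on these instances. Our third contribution is to identify two settings, congruent clouds and triangles with stiffening springs, in which no spurious minimum exists (Proposition 7).

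Section 2 sets up the dynamics. Section 3 constructs and analyzes the instances. Section 4 draws the consequences for simulation, and Section 5 concludes.

## 2 Dynamical Construction with Nonlinear Springs

We use the system of [1] with unit masses and change only the springs.

**Definition 1 (Spring Law).** A *spring law* is a function $\varphi\in C^2[0,\infty)$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi'(r)>0$ for $r>0$. It is *Hookean* if it is a multiple of $r^2$.

Put $\rho(z)=\varphi(\|z\|)$, $w(r)=\varphi'(r)/r$, $w(0)=\varphi''(0)$ and $\gamma(r)=\varphi''(r)-w(r)$. Then $\rho\in C^2(\mathbb R^3)$, and for a unit vector $n$,

$$\nabla\rho(rn)=w(r)\,rn,\qquad \nabla^2\rho(rn)=w(r)I+\gamma(r)\,nn^{\mathsf T}.\tag{2}$$

Since $\gamma(r)=rw'(r)$ for $r>0$, the law is Hookean exactly when $\gamma\equiv0$.

**State space.** Both clouds are first shifted to have mean zero, and the model is assumed noncollinear. The state consists of the model's center $c$, velocity $v$, orientation $R$ and body angular velocity $\omega$. The inertia matrix is $J=\sum_i(\|x_i\|^2I-x_ix_i^{\mathsf T})$.

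**Forces and torques.** Write $[\xi]_\times z=\xi\times z$. For a function $f$ on $\mathrm{SO}(3)$, define its gradient in $\mathbb R^3$ by $\xi\cdot\nabla_Rf=\frac{d}{ds}f(e^{s[\xi]_\times}R)|_{s=0}$. The springs exert the force $-\nabla_cV$ and the torque $-\nabla_RV$, where

$$\nabla_cV=\sum_i\nabla\rho(Rx_i+c-y_i),\qquad \nabla_RV=\sum_iRx_i\times\nabla\rho(Rx_i+c-y_i).\tag{3}$$

**Equations of motion.** Let $\mu>0$ be the damping coefficient. In terms of the spatial angular velocity $\Omega=R\omega$ and angular momentum $L=RJ\omega$, the Newton–Euler equations are

$$\dot c=v,\qquad \dot v=-\mu v-\tfrac1N\nabla_cV,\qquad \dot R=[\Omega]_\times R,\qquad \dot L=-\mu L-\nabla_RV.\tag{4}$$

The total energy is nonincreasing, so solutions exist for all $t\ge0$.

**Distances.** The distance between two rotations is the angle of their relative rotation. Two curves with a common initial point and spatial angular velocities $\Omega,\tilde\Omega$ remain within distance $\int\|\Omega-\tilde\Omega\|\,dt$. The distance from a uniformly random rotation to a fixed one has density $(1-\cos\theta)/\pi$ on $[0,\pi]$. It therefore exceeds $\pi-\varepsilon$ with probability less than $\varepsilon$.

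## 3 Stability Analysis

Let $d(R)$ be the distance from $R$ to $R^\dagger\doteq\operatorname{diag}(1,-1,-1)$.

**Theorem 2 (Convergence to the Opposite Pose).** *For every non-Hookean spring law $\varphi$ there is an integer $N$ with the following property. For all $M\ge1$ and $\varepsilon\in(0,1)$, there is a nonempty open set of $N$-point instances on which:*

*(i) every global minimizer of (1) has $d(R)>\pi-\varepsilon$;*

*(ii) for every $\mu\in[1/M,M]$, every solution of (4) with*

$$\|c(0)\|,\ \|v(0)\|,\ \|\omega(0)\|\le M,\qquad d\big(R(0)\,e^{[\omega(0)]_\times/\mu}\big)\le\pi-\varepsilon\tag{5}$$

*satisfies $d(R(t))<\varepsilon$ and $\|c(t)\|<\varepsilon$ for all large $t$;*

*(iii) every least-squares optimal rotation has $d(R)<\varepsilon$.*

*One can take $N=12$ if $\varphi$ is convex, or if $\varphi''(0)>0$ and $\varphi$ is not quadratic on any interval $[0,r]$. If $\nabla^2\rho$ is locally Lipschitz, the open set contains an instance with rational coordinates of $O(\log(2/\varepsilon))$ bits, where the constant depends on $\varphi$ and $M$.*

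For uniform $R(0)$, the last condition in (5) holds with probability greater than $1-\varepsilon$. The twelve-point case includes $\log(1+r^2)$, $r^2/(1+r^2)$, $1-e^{-r^2}$, $\sqrt{1+r^2}-1$, and $r^2+\tau r^4$ for every $\tau>0$.

We first design a quadratic polynomial on $\mathrm{SO}(3)$ whose gradient flow behaves as in the theorem. We then realize it with springs, and finally compare (4) with the gradient flow.

### 3.1 The Target Potential

Let $(q_0,q_1,q_2,q_3)$ be a unit quaternion of $R$, with scalar part $q_0$, and put $p_i=q_i^2$. Then $\sum_ip_i=1$ and $p_1=\cos^2(d(R)/2)$. For $0<a\le1/4$, define

$$F=p_3(1-p_0-2a)+\lambda p_2-\eta p_1,\qquad \eta=\frac{a^2}{2},\quad\lambda=\frac34-2a+\eta.\tag{6}$$

The circle $p_2=p_3=0$ is a valley that slopes gently toward $R^\dagger$. The global minimizers lie in two small pockets beside its highest point. On $\{p_1>0\}$ we use the Lyapunov function

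$$\Lambda=\log\Big(1+\frac{p_0}{p_1}\Big)+\log\Big(1+\frac{p_2}{p_1}\Big)+2\log\Big(1+\frac{p_3}{p_1}\Big).$$

Each of the three arguments is at most $1/p_1$, and their product is at least $1/p_1$. Thus

$$\log(1/p_1)\le\Lambda\le4\log(1/p_1).\tag{7}$$

Direct differentiation gives $\|\nabla\Lambda\|=O(1/p_1)$.

**Lemma 3 (Target Potential).**

*(i) $\min F=-a^2$, and $F-\min F\ge\eta p_1$.*

*(ii) $\nabla\Lambda\cdot\nabla F\ge\eta(1-p_1)$ wherever $p_1\ge8a$.*

*(iii) With $T=(R_{11}+R_{22})^2-(R_{21}-R_{12})^2$ and $A=\operatorname{diag}\big(\frac7{16}-a+\frac\eta2,\ \frac1{16}-\frac\eta2,\ 0\big)$,*

$$F=\frac38-a+\frac{T+R_{13}^2+R_{23}^2}{32}-\operatorname{tr}(R^{\mathsf T}A).$$

*Proof.* (i) We have

$$F+a^2=(p_3-a)^2+p_1(p_3-\eta)+p_2(p_3+\lambda)\ge p_1\big[(p_3-a)^2+p_3-\eta\big]\ge p_1(a^2-\eta)=\eta p_1.$$

The value $-a^2$ is attained at $p=(1-a,0,0,a)$.

(ii) Consider the flow $\Omega=-\nabla F$. In the variables $p_i$ it is a replicator equation, a standard form of gradient flow on the sphere [9]. Indeed, our metric is four times the round metric on unit quaternions. Hence $\dot q_i=-\frac12(F_i-\sum_jp_jF_j)q_i$ with $F_i=\partial F/\partial p_i$, and $\frac d{dt}\log(p_i/p_1)=F_1-F_i$. This gives

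$$\dot\Lambda=\frac{p_0}{p_0+p_1}(p_3-\eta)-\frac{p_2}{p_1+p_2}(\lambda+\eta)-\frac{2p_3}{p_1+p_3}(1-p_0-2a+\eta).$$

The first term is at most $p_3-\eta p_0$, and the second is at most $-\eta p_2$. Since $1-p_0\ge p_1+p_3\ge8a$, the third is at most $-2p_3+p_3/2$. Therefore $\dot\Lambda\le-\eta(p_0+p_2+p_3)$.

(iii) The quaternion formula for $R$ gives

$$R_{11}+R_{22}=2(p_0-p_3),\qquad R_{21}-R_{12}=4q_0q_3,\qquad 1+R_{33}=2(p_0+p_3).$$

Consequently

$$-32p_0p_3=T-(1+R_{33})^2=T+R_{13}^2+R_{23}^2-2-2R_{33}.$$

Substitute this into (6), together with $4p_i=1+2R_{ii}-\operatorname{tr}R$ for $i=1,2,3$. The coefficient of $R_{33}$ is $-\frac1{16}+\frac14(1-2a-\lambda+\eta)=0$, and the other terms are as stated. ∎

### 3.2 The Point Clouds

The scene will cluster at the vertices of an equilateral triangle. For $j=1,2,3$, let

$$n_j=\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3,\ 0\big),\qquad m_j=e_3\times n_j.$$

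Then $\sum_jn_j=0$ and $\sum_jn_jn_j^{\mathsf T}=\frac32\Pi$, where $\Pi=\operatorname{diag}(1,1,0)$.

**Lemma 4 (Centering).** *For every non-Hookean spring law there are $r_0>0$ with $\gamma(r_0)\ne0$ and an integer $W\ge0$ such that*

$$\Phi(c)\doteq4\sum_{j=1}^3\rho(c-r_0n_j)+W\rho(c)$$

*satisfies $\nabla\Phi(0)=0$, $\nabla^2\Phi(0)\succ0$, and $c\cdot\nabla\Phi(c)>0$ for all $c\neq0$. In the two twelve-point cases of Theorem 2, one can take $W=0$.*

*Proof.* By (2), for every choice of $r_0$ and $W$ we have $\nabla\Phi(0)=0$ and

$$\nabla^2\Phi(0)=12w(r_0)I+6\gamma(r_0)\Pi+Ww(0)I.$$

Also $c\cdot\nabla\Phi(c)>0$ for $\|c\|>r_0$, because then $c\cdot(c-r_0n_j)>0$.

If $w(0)>0$, take any $r_0$ with $\gamma(r_0)\ne0$. If $w(0)=0$, the mean value theorem supplies $r_0$ with $\gamma(r_0)>0$. In both cases the Hessian is positive definite for some $W$, so $c\cdot\nabla\Phi>0$ on a punctured ball about zero. On the remaining compact annulus, $c\cdot\nabla\rho(c)$ has a positive minimum. Increasing $W$ makes $c\cdot\nabla\Phi$ positive there too.

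In either twelve-point case we can choose $r_0$ with $\gamma(r_0)\ne0$ and $\varphi$ convex on $[0,2r_0]$. With $W=0$, the function $\Phi$ is then convex on $\|c\|\le r_0$. Its Hessian at zero is at least $6w(r_0)I$, because $\gamma(r_0)\ge-w(r_0)$. The claim follows. ∎

Fix these $r_0$ and $W$, and abbreviate $w=w(r_0)$ and $\gamma=\gamma(r_0)$. Let $u_1,\dots,u_4$ be the vectors $\frac12(\pm1,\pm1,\pm1)$ with an even number of minus signs. They satisfy $\sum_ku_k=0$ and $\sum_ku_ku_k^{\mathsf T}=I$. Put

$$H_0=\operatorname{diag}(1,-1,0),\qquad C=\frac{2(A-wH_0)}{3\gamma},\qquad D=H_0-3C,$$

$$b_j=\frac{Dn_j}{6r_0},\qquad B_j=\frac{2n_jn_j^{\mathsf T}-2m_jm_j^{\mathsf T}+e_3e_3^{\mathsf T}}{48\gamma}.$$

For small $\kappa,\delta>0$, the instance consists of the twelve pairs

$$x_{jk}=\delta(I+\kappa B_j)u_k+\delta^2\kappa\,b_j,\qquad y_{jk}=r_0n_j+\delta\kappa\,Cu_k,\tag{8}$$

and $W$ pairs $x=y=0$. Thus $N=12+W$, and both clouds have mean zero.

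The model is made of three small, slightly deformed regular tetrahedra. A regular tetrahedron supplies isotropic inertia and feels no torque to second order in its size. The deformations supply the potential $F$. Extracting polynomials from a nonlinearity by small displacements is a familiar device in neural network approximation [10].

**Choice of scales.** Let $\Psi=(\Phi-\Phi(0))/N\ge0$. We use a standard strict Lyapunov function for damped oscillators,

$$E(c,v)=\tfrac12\|v\|^2+\tfrac12\|v+\mu c\|^2+2\Psi(c).$$

Let $E_1$ be its maximum over $\|c\|,\|v\|\le M$ and $\mu\in[1/M,M]$. Choose $M'>2r_0$ such that $E\le E_1$ implies $\|c\|<M'$ for all these $\mu$. Define

$$\chi(h)=h+\sup\big\{\|\nabla^2\rho(z)-\nabla^2\rho(z')\|:\ \|z-z'\|\le h,\ \ \|z\|,\|z'\|\le M'+r_0+1\big\}.$$

This function is continuous, increasing and subadditive, with $\chi(0)=0$. Given $\kappa$, we determine $\delta$ by $\chi(\delta)=\kappa^2$. In particular $\delta\le\kappa^2$.

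From now on, implicit constants and the meaning of "small $\kappa$" depend only on $\varphi$ and $M$. They do not depend on $a$, because the matrices above are bounded uniformly in $a$.

**Lemma 5 (Realization).** *Let $\kappa$ be small. Move each point of the instance by at most $\delta^2\kappa^2$ and recenter both clouds. Then, for all $R$ and all $\|c\|\le M'$,*

$$J=6\delta^2\big(I+O(\kappa)\big),\qquad \sum_iy_ix_i^{\mathsf T}=\delta^2\kappa\big(H_0+O(\kappa)\big),\tag{9}$$

$$\nabla_cV=\nabla\Phi(c)+O(\kappa),\qquad \nabla_RV=\delta^2\kappa\Big(\nabla F(R)+O\big(\kappa+\chi(\|c\|)\big)\Big).\tag{10}$$

*Proof.* The four left-hand sides are Lipschitz in the data on bounded sets. The perturbation changes them by $O(\delta^2\kappa^2)$, which the error terms absorb. It is therefore enough to treat the unperturbed instance.

The moment identities for $u_k$ and the identity

$$4r_0\sum_jn_jb_j^{\mathsf T}=D\tag{11}$$

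give (9), since $D+3C=H_0$. The force estimate holds because each residual in (8) is $c-r_0n_j+O(\delta)$.

The $W$ central pairs exert no torque. For the other pairs, write $g_j=\nabla\rho(c-r_0n_j)$, $K_j=\nabla^2\rho(c-r_0n_j)$ and $S_j=I+\kappa B_j$. Taylor's formula gives

$$\nabla\rho(Rx_{jk}+c-y_{jk})=g_j+\delta K_j(RS_j-\kappa C)u_k+O(\delta\chi(\delta)).$$

Insert this in (3) and sum over $k$. The term of order $\delta$ vanishes, leaving

$$\nabla_RV=\delta^2\,\nabla_R\sum_j\Big[\tfrac12\operatorname{tr}(K_jRS_j^2R^{\mathsf T})-\kappa\operatorname{tr}(R^{\mathsf T}K_jCS_j)+4\kappa\,g_j\cdot Rb_j\Big]+O(\delta^2\kappa^2).$$

Since $\operatorname{tr}(K_jRR^{\mathsf T})$ does not depend on $R$, this equals $\delta^2\kappa(\nabla_Rf+O(\kappa))$, where

$$f(R,c)=\sum_j\big[\operatorname{tr}(K_jRB_jR^{\mathsf T})-\operatorname{tr}(R^{\mathsf T}K_jC)+4g_j\cdot Rb_j\big].$$

Replacing $c$ by zero changes $\nabla_Rf$ by $O(\chi(\|c\|))$. It remains to show that $f(\cdot,0)-F$ is constant.

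At $c=0$ we have $K_j=wI+\gamma n_jn_j^{\mathsf T}$ and $g_j=-wr_0n_j$. By (11) and $\Pi C=C$, the terms linear in $R$ sum to

$$-\operatorname{tr}\big(R^{\mathsf T}[3wC+\tfrac32\gamma C+wD]\big)=-\operatorname{tr}(R^{\mathsf T}A).$$

Up to a constant, the quadratic terms sum to

$$\frac1{48}\sum_j\big[2(n_j^{\mathsf T}Rn_j)^2-2(n_j^{\mathsf T}Rm_j)^2+(n_j^{\mathsf T}Re_3)^2\big].\tag{12}$$

For $n=(\cos\theta,\sin\theta,0)$ and $m=e_3\times n$,

$$2n^{\mathsf T}Rn=(R_{11}+R_{22})+(R_{11}-R_{22})\cos2\theta+(R_{12}+R_{21})\sin2\theta,$$

$$2n^{\mathsf T}Rm=(R_{12}-R_{21})-(R_{11}-R_{22})\sin2\theta+(R_{12}+R_{21})\cos2\theta.$$

Hence $(n^{\mathsf T}Rn)^2-(n^{\mathsf T}Rm)^2$ equals $T/4$ plus harmonics of orders two and four in $\theta$. These harmonics cancel over the three vertices. So (12) equals $(T+R_{13}^2+R_{23}^2)/32$, and Lemma 3(iii) completes the proof. ∎

### 3.3 Proof of Theorem 2

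Put $\beta=\sin^2(\varepsilon/4)$ and $a=\beta^4/8$, so that $\eta=\beta^8/128$. Choose $\kappa$ by

$$\chi(\kappa)=\sigma\beta^{13},\tag{13}$$

where $\sigma>0$ is a sufficiently small constant depending only on $\varphi$ and $M$. We prove (i)–(iii) for every instance covered by Lemma 5. These instances include an open ball.

**The optimal poses.** By Lemma 4, $c\cdot\nabla\Phi(c)$ is at least a positive constant times $\|c\|^2$ on $\|c\|\le M'$. By (10), every critical point of $V$ in this region has $\|c\|=O(\kappa)$. There is no critical point with $\|c\|>M'$, since there $c\cdot(Rx_i+c-y_i)>0$ for all $i$.

Let $(R,c)$ be a global minimizer. By (10), the function $V(\cdot,c)/(\delta^2\kappa)-F$ has gradient $O(\chi(\kappa))$, and hence oscillation $O(\chi(\kappa))$. Thus $F(R)\le\min F+O(\chi(\kappa))$. Lemma 3(i) and (13) give $p_1=O(\sigma\beta^5)<\beta$, which means $d(R)>\pi-\varepsilon/2$. This proves (i).

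A least-squares rotation maximizes $\operatorname{tr}(R^{\mathsf T}\sum_iy_ix_i^{\mathsf T})$. By (9), it satisfies $2(p_1-p_2)=\operatorname{tr}(R^{\mathsf T}H_0)\ge2-O(\kappa)$. Hence $1-p_1=O(\kappa)<\beta$, which proves (iii).

**The translation settles.** Consider a solution satisfying (5). As long as $\|c\|\le M'$, we have $\dot v=-\mu v-\nabla\Psi(c)+e$ with $\|e\|=O(\kappa)$. In this region $E$ is comparable to $\|c\|^2+\|v\|^2$, and

$$\dot E=-\mu\|v\|^2-\mu\,c\cdot\nabla\Psi(c)+e\cdot(2v+\mu c)\le-2\alpha E+O(\kappa)\sqrt E$$

for a constant $\alpha>0$. For small $\kappa$, the solution cannot cross the level $E_1$ upward. Therefore, for all $t\ge0$,

$$\|c(t)\|<M',\qquad \|c(t)\|=O(e^{-\alpha t}+\kappa).\tag{14}$$

**The initial spin decays.** Let $\ell=L/(6\delta^2)$ and $G=\nabla_RV/(\delta^2\kappa)$. By (4), (9) and (10),

$$\dot\ell=-\mu\ell-\tfrac\kappa6G,\qquad G=O(1),\qquad \Omega=\ell+O(\kappa\|\ell\|).\tag{15}$$

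It follows that $\ell(t)=e^{-\mu t}\ell(0)+O(\kappa)$ and $\Omega(t)=e^{-\mu t}R(0)\omega(0)+O(\kappa)$. Set $t_1=\kappa^{-1/2}$. For small $\kappa$, both $e^{-\mu t_1}$ and $e^{-\alpha t_1}$ are at most $\kappa$. Integrating the angular velocity shows that $R(t_1)$ lies within $O(\sqrt\kappa)$ of $R(0)e^{[\omega(0)]_\times/\mu}$. By (5),

$$d(R(t_1))\le\pi-\varepsilon+O(\sqrt\kappa).\tag{16}$$

**The rotation follows the target potential.** For $t\ge t_1$, the quantities $c,\ell,\dot\ell,\Omega$ are all $O(\kappa)$. Define

$$Q=e^{[\ell]_\times/\mu}R.$$

This is the rotational version of the substitution $x+\dot x/\mu$ used in overdamped limits. The distance from $Q$ to $R$ is $O(\kappa)$. By (10) and (15), the spatial angular velocity of $Q$ is

$$\frac{\dot\ell}\mu+\Omega+O(\kappa^2)=-\frac\kappa{6\mu}\Big(\nabla F(Q)+O(\chi(\kappa))\Big).\tag{17}$$

This estimate is uniform on the whole interval $[t_1,\infty)$.

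By (13) and (16), $d(Q(t_1))\le\pi-\varepsilon/2$. So $p_1\ge\beta$ at $Q(t_1)$, and (7) gives $\Lambda(Q(t_1))\le4\log(1/\beta)$. On the compact shell $\beta\le\Lambda\le4\log(1/\beta)$, the bounds (7) give

$$p_1\ge\beta^4=8a,\qquad 1-p_1\ge1-e^{-\beta/4}\ge\beta/8.$$

Whenever $Q$ is in this shell, Lemma 3(ii), (13) and (17) yield

$$\frac d{dt}\Lambda(Q)\le-\frac\kappa{6\mu}\Big(\frac{\beta^9}{1024}-O(\sigma\beta^9)\Big).$$

For small $\sigma$, the right-hand side is at most a negative constant. Hence $Q$ enters $\{\Lambda\le\beta\}$ in finite time and stays there. On that set $p_1\ge1-\beta$, so $d(Q)\le\varepsilon/2$ and $d(R)<\varepsilon$. Together with (14), this proves (ii).

**Size of the instance.** The claims about $N$ follow from Lemma 4. If $\nabla^2\rho$ is locally Lipschitz, then $\chi(h)=O(h)$. The tolerance $\delta^2\kappa^2$ in Lemma 5 is then at least a constant times a fixed power of $\varepsilon$. The coordinates in (8) are bounded, so rounding them to $O(\log(2/\varepsilon))$ bits stays within this tolerance. ∎

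**Remark (Huber and power losses).** For starts with $c(0)=v(0)=0$, conclusions (i)–(iii) hold with $N=12$ under weaker smoothness. It suffices that $\varphi$ be convex, strictly increasing, and $C^2$ near one radius $r_0>0$ with $\gamma(r_0)\ne0$. In this case $E$ starts at zero and stays $O(\kappa^2)$. We may therefore take $M'$ small and define $\chi$ on small balls about the points $-r_0n_j$, which the residuals never leave. Convexity of $V(R,\cdot)$ excludes minimizers with $\|c\|>M'$, and the rest of the proof is unchanged. This covers the Huber loss and $r^p$ for all $p\ge1$, $p\ne2$.

## 4 Consequences for Simulation

### 4.1 Restarts and Perturbations

A trajectory *succeeds* if its pose approaches the set of global minimizers of (1). An instance is *generic* if $H=\sum_iy_ix_i^{\mathsf T}$ has distinct singular values.

**Corollary 6 (Zero–One Law).** *Fix a spring law $\varphi$, a damping coefficient $\mu>0$, and a distribution $\nu$ of initial states that does not depend on the centered data. Let $P$ be the infimum of the success probability over generic instances.*

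*(i) If $\varphi$ is Hookean and $\nu$ has a density, then $P=1$.*

*(ii) If $\varphi$ is not Hookean, then $P=0$ for every $\nu$, even over instances with the fixed number of points in Theorem 2.*

*Proof.* Part (i) is essentially the result of [1, 2], and we recall the argument. Up to an additive constant and a positive factor, $V=N\|c\|^2-2\operatorname{tr}(R^{\mathsf T}H)$. The trace is a quadratic form in the quaternion [3], with simple eigenvalues on generic instances. Thus $V$ has four nondegenerate critical points and one local minimizer. Every trajectory converges to one of the corresponding equilibria [1, Proposition 4]. Damping makes them hyperbolic, and the stable manifolds of the three suboptimal ones have measure zero.

For (ii), fix $\varepsilon\in(0,1)$. Choose $M$ so that $\mu\in[1/M,M]$ and the three norm bounds in (5) hold with $\nu$-probability at least $1-\varepsilon$. Generic instances are dense, so the open set of Theorem 2 contains one. Rotate its scene by a uniformly random $U\in\mathrm{SO}(3)$. The instance stays generic, and the theorem holds with $R^\dagger$ replaced by $UR^\dagger$. For each fixed initial state, the last condition in (5) now fails with probability less than $\varepsilon$. By Fubini's theorem, some $U$ gives success probability at most $2\varepsilon$. ∎

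**Restarts.** By a union bound, no number of data-independent restarts that depends only on $\varphi$, $\mu$ and $N$ guarantees a positive success probability for a non-Hookean law. Suppose also that $\nabla^2\rho$ is locally Lipschitz, and that each run starts centered and at rest with an independent uniform orientation. By the last assertion of Theorem 2, some instances with $b$-bit coordinates require $2^{\Omega(b)}$ runs in expectation.

**Warm starts.** By Theorem 2(ii) and (iii), a body released at rest from the least-squares pose also settles near $R^\dagger$.

**Kicks.** Suppose the body has settled and, in the spirit of [2], its velocities are reset to values of norm at most $M$. Condition (5) then holds again unless $\|\omega\|/\mu$ is within $2\varepsilon$ of an odd multiple of $\pi$. Consider a fixed number of kicks drawn from a fixed distribution with a density. Taking $M$ large and then $\varepsilon$ small makes the probability of any escape arbitrarily small.

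### 4.2 Limits of the Construction

The model in (8) is much smaller than the scene. The failure is large in rotation, while the difference in cost is small. Some restrictions on such examples are unavoidable.

**Proposition 7 (No Spurious Minima).** *Let $\varphi$ be a spring law. Every local minimizer of (1) is global if either*

*(i) some pose matches the clouds exactly; or*

*(ii) $N=3$, both triangles are noncollinear, $\varphi''(0)>0$, and $\varphi'(r)/r$ is nondecreasing.*

*Proof.* (i) Any pose differs from an exact match by a screw motion with angle $\theta\in[0,\pi]$ and slide $h$. A point at distance $s$ from the axis has squared residual $4s^2\sin^2(\theta/2)+h^2$. Shrinking $(\theta,h)$ by a common factor strictly decreases every nonzero residual.

(ii) Move the model so that the local minimizer is the identity pose. Let $w_i>0$ be the value of $\varphi'(r)/r$ at $r=\|x_i-y_i\|$, extended continuously to zero, and put

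$$\tilde V(R,c)=\tfrac12\sum_iw_i\|Rx_i+c-y_i\|^2.$$

The identity is critical for $\tilde V$. Hence the weighted centroids coincide. With the origin placed there, $\tilde H=\sum_iw_iy_ix_i^{\mathsf T}$ is symmetric.

For a unit vector $e$ in the model plane, the coefficients $w_i\,x_i\cdot e$ sum to zero and are not all zero. Since the scene is noncollinear, $\tilde He\ne0$. So $\tilde H$ has rank two, and its symmetry forces the two planes to coincide.

Rotate the model by $\theta$ about the axis in this plane that passes through the origin and is orthogonal to $e$. The $i$-th squared residual changes by $2(1-\cos\theta)(e\cdot x_i)(e\cdot y_i)$. Thus $V$ changes by $\frac12\theta^2e^{\mathsf T}\tilde He+o(\theta^2)$. Local minimality gives $\tilde H\succeq0$, so the identity minimizes $\tilde V$ globally. Finally, $s\mapsto\varphi(\sqrt s)$ is convex, and therefore $V-V(I,0)\ge\tilde V-\tilde V(I,0)\ge0$. ∎

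## 5 Conclusions

Among $C^2$ strictly attracting laws, only Hooke's admits a worst-case convergence guarantee for spring-based registration from data-independent starts. For every other law, a fixed number of points suffices to bring the failure probability arbitrarily close to one and the rotation error arbitrarily close to $180^\circ$. Neither limit can be exceeded. A guarantee for these robust springs must therefore restrict the data, as in [5], use the data in the initialization, or change the dynamics. We have not determined the smallest number of points that allows this failure, and our proof does not cover truncated least squares.
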